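\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,cite,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Wt}{\mathcal W_2}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\MI}{\mathsf I}
\newcommand{\Lt}[1]{\lVert #1\rVert_{L_2}}
\newcommand{\av}[1]{\lVert #1\rVert_{\mathrm{av}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{DIGing-SGLD over Adaptive Networks:\\ How the Sampling Bias Depends on What the Network Knows}
\author{Claude}
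\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DIGing-SGLD samples from a strongly log-concave distribution whose potential is split among $N$ agents on a time-varying network. Its known guarantee, a Wasserstein bias of $\mathcal O(\sqrt\eta)$ at stepsize $\eta$, assumes that the network is fixed in advance. We ask what happens when the network obeys the same connectivity condition on every sample path but may react to the iterates. The answer depends on the rate $\iota$, in nats per iteration, at which the mixing matrices acquire information about the run. We prove that the worst-case bias of the network average is $\Theta(\eta+\sqrt{\eta\min\{\iota,1\}})$. For networks fixed in advance, this lowers the iteration bound from $\widetilde{\mathcal O}(\epsilon^{-2})$ to $\widetilde{\mathcal O}(\epsilon^{-1})$, also for individual agents, under Lipschitz gradients and a fourth moment for the gradient noise. One bit of feedback per iteration brings the $\sqrt\eta$ bias back, even for Gaussian targets and exact gradients. We also determine the worst-case coefficient of $\sqrt\eta$ as $\eta\to0$. Up to universal constants it is $\sqrt{\kappa\tau\min\{\tau\iota/N,\,d,\,\log N\}}$, where $\kappa$ is the condition number, $\tau$ the mixing time of the network, and $d$ the dimension.
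\end{abstract}

\section{Introduction}

Suppose that $N$ agents wish to sample from
\begin{equation}
\pi(x)\propto e^{-f(x)},\qquad f(x)=\sum_{i=1}^Nf_i(x),\qquad x\in\R^d,
\end{equation}
and that only agent $i$ can evaluate $f_i$. In Bayesian learning, $f_i$ consists of the negative log-likelihood of the data at agent $i$ and a share of the negative log-prior. Bajwa, G\"urb\"uzbalaban, Kutbay, Zhu and Zulqarnain \cite{source} proposed DIGing-SGLD for this task on networks whose links change over time. The method adds independent Gaussian noise at each agent to the gradient-tracking optimizer DIGing \cite{nedic}. They showed that, with stepsize $\eta$, the agents' laws approach an $\mathcal O(\sqrt\eta)$ neighborhood of $\pi$ in the $2$-Wasserstein distance.

Their analysis takes the sequence of mixing matrices to be deterministic. For the optimizer this costs nothing: a guarantee that holds for every admissible sequence also holds for a sequence chosen while watching the iterates. For the sampler the same reasoning fails, because conditioning on such a sequence changes the law of the injected noise. Networks that depend on the iterates arise when link quality depends on the agents' states \cite{lobel}, or when agents choose their partners greedily \cite{greedy}. This leads to our question:
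\begin{quote}
\emph{How much sampling bias can a network create if it is admissible on every sample path but may watch the sampler?}
\end{quote}

One might expect no effect on the average of the iterates, since doubly stochastic mixing preserves it. However, the injected noise keeps the agents at distance of order $\sqrt\eta$ from one another. Like Maxwell's demon, a network can keep some of these fluctuations and erase others. When the $f_i$ have different curvatures, the selected fluctuations exert a steady force on the average. We determine how large this effect can be.

\subsection{Relation to Prior Work}

The constant-stepsize analyses of DE-SGLD \cite{desgld}, generalized EXTRA SGLD \cite{extra} and DIGing-SGLD \cite{source} bound the agents' bias by $\mathcal O(\sqrt\eta)$ on deterministic networks. Kolesov and Kungurtsev \cite{kolesov} treat directed time-varying graphs with decreasing stepsizes. Shi et al.\ \cite{shi} combine tracking with noise that is shared by all agents, which removes the mechanism studied here (Remark~\ref{rem:variants}). Separations between adaptive and oblivious adversaries are studied for information spreading in dynamic networks \cite{augustine}. A bias of order $\sqrt\eta$ is known in stochastic approximation with nonsmooth operators \cite{zhang}. We know of no earlier quantitative study of the sampling bias caused by feedback from the iterates to the network.

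In the centralized setting, Pedrotti and Whalley \cite{pedrotti} recently proved that the unadjusted Langevin algorithm has bias $\mathcal O(\eta)$ without third derivatives. Their key observation is that local errors along the stationary diffusion cancel at the central-limit scale. Paulin and Whalley \cite{paulinA,paulinB} obtained first-order bounds with stochastic gradients by absorbing the gradient noise into the Gaussian increment. We use both ideas. Neither controls the disagreement between agents, which has size $\sqrt\eta$ and is correlated with the network in our model.

Our information rate is a transfer entropy \cite{schreiber}, the quantity that bounds the work extracted by feedback in thermodynamics \cite{sagawa}. Bounding a selection bias by the square root of a mutual information is due to Russo and Zou \cite{russo}; see also \cite{xu}. We also use the sequential coupling behind Talagrand's transport inequality \cite{talagrand}, the forward--backward martingale decomposition of Lyons and Zheng \cite{lyons}, and Maurey's empirical method \cite{pisier}.

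\subsection{Our Contributions}

We prove a finite-time bound of order $\eta+\sqrt{\eta\min\{\iota,1\}}$, plus a geometrically decaying transient, for every adaptive network of information rate $\iota$ (Theorems~\ref{thm:avg} and~\ref{thm:agents}). The algorithm is unchanged, and no regularity beyond Lipschitz gradients is assumed. At $\iota=0$ this improves the $\mathcal O(\sqrt\eta)$ bias of \cite{source} to $\mathcal O(\eta)$. At $\iota=\infty$ it extends their rate to all adaptive networks.

We then show that the order is attained for every $\iota$. For the network average we find the worst-case coefficient of $\sqrt\eta$, up to universal constants, in all of $\kappa,\tau,\iota,N$ and $d$ (Theorems~\ref{thm:sharp} and~\ref{thm:lower}). It grows like the square root of $\tau\iota/N$, the information per agent per mixing time, until this quantity reaches $\min\{d,\log N\}$. In particular, the coefficient stays bounded as $d\to\infty$, even for a network that sees everything.

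\subsection{Notation}

For $z=(z_1,\dots,z_N)\in\R^{Nd}$, let $\bar z=N^{-1}\sum_iz_i$ and $\tilde z=(z_i-\bar z)_i$. An $N\times N$ matrix acts on $\R^{Nd}$ through its Kronecker product with $I_d$, and $J=N^{-1}1_N1_N^\top$. We write $\|\cdot\|$ for Euclidean and operator norms, $\Lt{z}=(\E\|z\|^2)^{1/2}$, and $\av{z}=N^{-1/2}\Lt{z}$ for stacked vectors. The symbols $\Wt$, $\KL$ and $\MI$ denote the $2$-Wasserstein distance, relative entropy and mutual information, and $\gamma_s=\mathcal N(0,sI_d)$. The relations $\lesssim$ and $\asymp$ and the constants $c,C$ are universal. Constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ may depend on the fixed problem parameters.

\section{Preliminaries and Problem Formulation}

\subsection{DIGing-SGLD}

Let $N\ge2$ and $\nabla F(x)=(\nabla f_i(x_i))_i$. Write $g^{(k)}=\nabla F(x^{(k)})+\xi^{(k+1)}$ for the stochastic gradients. Starting from $x^{(0)}$ with $\Lt{x^{(0)}}<\infty$ and from $y^{(0)}=g^{(0)}$, the algorithm of \cite{source} is
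\begin{align}
x^{(k+1)}&=W^{(k)}x^{(k)}-\eta y^{(k)}+\sqrt{2\eta}\,w^{(k+1)},\\
y^{(k+1)}&=W^{(k)}y^{(k)}+g^{(k+1)}-g^{(k)}.
\end{align}
For doubly stochastic $W^{(k)}$ we have $\bar y^{(k)}=\bar g^{(k)}$. Hence, with $h=\eta/N$,
\begin{equation}\label{eq:avg}
\bar x^{(k+1)}=\bar x^{(k)}-h\sum_i\nabla f_i(x_i^{(k)})-\eta\bar\xi^{(k+1)}+\sqrt{2\eta}\,\bar w^{(k+1)}.
\end{equation}

\subsection{Sampling Over an Adaptive Network}

Let $\mathcal H_k$ be the $\sigma$-algebra generated by $x^{(0)}$ and by $W^{(j)},\xi^{(j+1)},w^{(j+1)}$ for $j<k$. It contains $x^{(k)}$. In iteration $k$, the network first draws $W^{(k)}$ from an arbitrary conditional law given $\mathcal H_k$. Then $\xi^{(k+1)}$ is drawn, and then $w^{(k+1)}$. The communication graph is the support of $W^{(k)}$. With $W^{<k}=(W^{(0)},\dots,W^{(k-1)})$, the information that the network acquires in iteration $k$ is
\begin{equation}
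\iota_k:=\MI\big(W^{(k)};\mathcal H_k\mid W^{<k}\big).
\end{equation}
A deterministic network has $\iota_k=0$. So does a random network that is independent of the initial point and of the algorithm's random seeds. A network that chooses among $M$ matrices has $\iota_k\le\log M$.

\section{DIGing-SGLD for Adaptive Networks}

Put $\Phi_{k,j}=W^{(k-1)}\cdots W^{(j)}$ and $\Phi_{k,k}=I_N$. The following assumptions hold throughout.

\begin{assumption}[Noise]\label{as:noise}
Given $\mathcal H_k$ and $W^{(k)}$, the vectors $\xi_i^{(k+1)}$ are independent and centered, with fourth moments at most $\sigma^4$. The vector $w^{(k+1)}$ is standard Gaussian on $\R^{Nd}$ and independent of $(\mathcal H_k,W^{(k)},\xi^{(k+1)})$.
\end{assumption}

\begin{assumption}[Network]\label{as:net}
Each $W^{(k)}$ is doubly stochastic with nonnegative entries. There are an integer $\tau\ge1$ and $\iota\in[0,\infty]$ such that, for every $k$,
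\[
\|\Phi_{k+\tau,k}-J\|\le\tfrac12\quad\text{almost surely},\qquad \iota_k+\dots+\iota_{k+\tau-1}\le\tau\iota .
\]
\end{assumption}

The networks of \cite{source}, which contract by a factor $\delta$ over $B$ steps, satisfy this with $\tau=B\lceil\log2/\log(1/\delta)\rceil$ and $\iota=0$. The value $\iota=\infty$ places no limit on information.

\begin{assumption}[Potentials]\label{as:f}
Each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient. We write $\kappa=L/\mu$, and $x_*$ for the minimizer of $f$.
\end{assumption}

We also assume throughout that, for a sufficiently small universal constant $c_0$,
\begin{equation}\label{eq:step}
0<\eta\le\frac{c_0}{\sqrt\kappa\,L\tau^2}.
\end{equation}

\subsection{Main Results}

Let $\mathbf x_*=(x_*,\dots,x_*)$ and $r_0=\av{x^{(0)}-\mathbf x_*}+\av{\nabla F(\mathbf x_*)}/L$. Define
\begin{align}
E_1(k)&=\sqrt\kappa\,\big(r_0+\sqrt{d/\mu}\big)\,e^{-\mu\eta k/16},\\
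E_2&=\eta\Big[\kappa\tau^2\big(\sqrt{Ld}+\sigma\big)+\kappa^{3/2}\tau\sqrt{NLd}+\sigma^2\sqrt{\kappa/(\mu N)}\Big],\\
E_3&=\sqrt{\kappa\tau\eta}\;\min\big\{\sqrt d,\ \kappa\sqrt{N\tau\iota}\big\}.
\end{align}
Here $E_1$ is the transient, $E_2$ is a first-order bias, and $E_3$ is the cost of feedback.

\begin{theorem}\label{thm:avg}
For every $k\ge0$,
\[
\Wt\big(\Law(\bar x^{(k)}),\pi\big)\lesssim E_1(k)+E_2+E_3 .
\]
\end{theorem}

\begin{theorem}\label{thm:agents}
Let $\mathcal E_k=N^{-1}\sum_i\Wt(\Law(x_i^{(k)}),\pi)$. For all integers $k\ge0$ and $n\ge1/(\mu\eta)$,
\[
\frac1n\sum_{j=k+1}^{k+n}\mathcal E_j\lesssim E_1(k)+E_2+E_3 .
\]
Moreover, each $k\ge1$ satisfies $\mathcal E_k\lesssim E_1(k)+E_2+\sqrt{\kappa\tau\eta d}$, and the last term can be dropped if $\iota=0$.
\end{theorem}

Next we identify the coefficient of $\sqrt\eta$. For given $f_1,\dots,f_N$, $\sigma$ and $\tau$, define
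\[
\mathfrak b_f(\eta,\iota)=\sup\ \limsup_{k\to\infty}\Wt\big(\Law(\bar x^{(k)}),\pi\big),
\qquad
\Xi=\min\Big\{\frac{\tau\iota}N,\ d,\ \log N\Big\}.
\]
The supremum is over the initial laws, gradient noises and networks allowed by Assumptions~\ref{as:noise} and~\ref{as:net}.

\begin{theorem}\label{thm:sharp}
Fix $f_1,\dots,f_N$, $\sigma$ and $\tau$. As $\eta\to0$, uniformly in $\iota\in[0,\infty]$,
\[
\mathfrak b_f(\eta,\iota)\le C\sqrt{\kappa\tau\,\Xi\,\eta}+o(\sqrt\eta).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $N\ge4$, $d\ge2$, $\tau\ge2$ and $L\ge2\mu$. There are quadratic potentials satisfying Assumption~\ref{as:f} with the following property. For every $\iota\in[0,\infty]$ there is a network of symmetric matrices satisfying Assumption~\ref{as:net} such that, with exact gradients and any initial law,
\[
\liminf_{k\to\infty}\ \min\Big\{\Wt\big(\Law(\bar x^{(k)}),\pi\big),\ \mathcal E_k\Big\}\ \ge\ c\sqrt{\kappa\tau\,\Xi\,\eta}-C\kappa\tau^2\sqrt{Ld}\;\eta .
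\]
\end{theorem}

\begin{corollary}\label{cor}
Fix $\sigma$ and parameters as in Theorem~\ref{thm:lower}, and let $\sup_f$ range over the potentials in Assumption~\ref{as:f}. Then, uniformly in $\iota$,
\[
\sup_f\mathfrak b_f(\eta,\iota)=\Theta\Big(\eta+\sqrt{\eta\min\{\iota,1\}}\Big),
\qquad
\sup_f\limsup_{\eta\to0}\frac{\mathfrak b_f(\eta,\iota)}{\sqrt\eta}\asymp\sqrt{\kappa\tau\,\Xi}.
\]
With a suitable constant stepsize, the network average reaches accuracy $\epsilon\le1/2$ in
\[
\mathcal O\Big(\Big(\frac1\epsilon+\frac{\min\{\iota,1\}}{\epsilon^2}\Big)\log\frac1\epsilon\Big)
\]
iterations. When $\iota=0$ or $\iota\ge1$, the same holds for every agent.
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{thm:avg} and~\ref{thm:sharp}. For $f_i=\mu\|x\|^2/2$ and exact gradients, \eqref{eq:avg} has limit law $\gamma_s$ with $s^{-1}=N\mu(1-\mu\eta/2)$, so the bias is at least a constant times $\eta$. This and Theorem~\ref{thm:lower} give the lower bounds. For the iteration count, take $\eta$ to be a small multiple of $\min\{\epsilon,\epsilon^2/\min\{\iota,1\}\}$. Each agent's error is at most $N\mathcal E_k$.
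\end{proof}

\begin{remark}[Replaying the network]
Every sample path of the network in Theorem~\ref{thm:lower} satisfies the network assumption of \cite{source} with $B=\tau$ and $\delta=1/2$. If the schedule is recorded and replayed with fresh noise, then $\iota=0$ and the bias falls to $\mathcal O(\eta)$. No statistic of the schedule alone can therefore distinguish the two regimes.
\end{remark}

\begin{remark}[Two variants]\label{rem:variants}
If the gradient noise only has variance at most $\sigma^2$, as in \cite{source}, one can take $G'=G$ in the proof of Lemma~\ref{lem:couple}. Theorems~\ref{thm:avg} and~\ref{thm:agents} then hold with the last term of $E_2$ replaced by $\sigma\sqrt{\kappa\eta/(\mu N)}$. A variance bound alone cannot give a uniform first-order bias, even for one agent \cite{paulinB}.

If instead all agents add the same Gaussian vector, with covariance $(2\eta/N)I_d$, the process $Z$ below vanishes. The first part of the proof of Theorem~\ref{thm:avg} then gives the bound $E_1+E_2$ for every adaptive network. Thus the shared noise used in \cite{shi} protects against feedback.
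\end{remark}

\subsection{Proofs of the Main Results}

The lemmas in this section are proved in Appendix~\ref{app:A}. Standard facts are collected in Appendix~\ref{app:B}. Set
\[
\theta=1-\frac{\mu\eta}4,\qquad\lambda=\theta^{1/4},\qquad\chi_j=2^{-\lfloor j/\tau\rfloor},\qquad
\mathcal S_k[m]=\sum_{j<k}\theta^{k-1-j}m_j .
\]
Then $\|\Phi_{k,j}-J\|\le\chi_{k-j}$ and $\sum_j\chi_j=2\tau$. Since $\mu\eta\tau\le c_0$, grouping indices into blocks of length $\tau$ gives
\begin{equation}\label{eq:kernels}
\chi_j\lesssim\theta^j,\qquad\sum_j\chi_j\theta^{-j}\lesssim\tau,\qquad
\sum_{j\le k}\chi_j\iota_{k-j}\le2\tau\iota,\qquad\sum_{j\le k}\theta^j\iota_{k-j}\lesssim\frac\iota{\mu\eta}.
\end{equation}

\subsubsection{Uniform bounds on the disagreement}

The first lemma is pathwise and needs no adaptedness.

\begin{lemma}\label{lem:pert}
(a) For all $u,p_i,\delta_i\in\R^d$,
\[
\Big\|u-h\sum_i\big[\nabla f_i(p_i+u+\delta_i)-\nabla f_i(p_i)\big]\Big\|^2\le\Big(1-\frac{\mu\eta}2\Big)\|u\|^2+3hL\sum_i\|\delta_i\|^2 .
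\]
(b) If $e_{k+1}=e_k-h\sum_i[\nabla f_i(p_i^{(k)}+e_k+D_i^{(k)})-\nabla f_i(p_i^{(k)})]+m_k$ for $k<K$, then
\[
\Lt{e_K}^2\lesssim\theta^K\Lt{e_0}^2+\kappa\max_{k\le K}\Lt{\mathcal S_k[m]}^2+\eta L\sum_{k<K}\theta^{K-1-k}\av{D^{(k)}}^2 .
\]
\end{lemma}

We split the disagreement as $\tilde x^{(k)}=Z^{(k)}+R^{(k)}$, where
\begin{equation}\label{eq:Z}
Z^{(0)}=0,\qquad Z^{(k+1)}=W^{(k)}Z^{(k)}+\sqrt{2\eta}\,\tilde w^{(k+1)} .
\end{equation}
After the transient, only $Z$ has size $\sqrt\eta$.

\begin{lemma}\label{lem:cons}
For every $k$,
\[
\av{Z^{(k)}}\le\sqrt{8\tau\eta d},\qquad
\av{R^{(k)}}\lesssim\lambda^kr_0+\eta\tau^2\sqrt\kappa\,(\sqrt{Ld}+\sigma),
\]
and $\av{y^{(k)}}\lesssim\tau\sqrt\kappa\,(L\lambda^kr_0+\sqrt{Ld}+\sigma)$.
\end{lemma}

\subsubsection{Coupling with the diffusion}

Let $t_k=kh$. We compare $\bar x^{(k)}$ with $X_{t_k}$, where
\[
dX_t=-\nabla f(X_t)\,dt+\sqrt2\,d\mathsf B_t,\qquad X_0\sim\pi .
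\]

\begin{lemma}\label{lem:couple}
On an extended probability space there are $X_0$, a Brownian motion $\mathsf B$, and a filtration $\F_k\supset\mathcal H_k$ with $X_0$ measurable for $\F_0$, such that:

(a) The increments of $\mathsf B$ on $[t_k,t_{k+1}]$, the vector $\tilde w^{(k+1)}$, and $(\F_k,W^{(k)})$ are mutually independent and $\F_{k+1}$-measurable.

(b) The vectors $\zeta_k=\sqrt{2\eta}\,\bar w^{(k+1)}-\eta\bar\xi^{(k+1)}-\sqrt2(\mathsf B_{t_{k+1}}-\mathsf B_{t_k})$ are martingale differences with $\Lt{\zeta_k}\lesssim\sigma^2\eta^{3/2}/\sqrt N$.

(c) With $X$ and $\tilde w$ denoting the entire processes, $\MI(W^{(k)};\F_k,X,\tilde w\mid W^{<k})\le\iota_k$.
\end{lemma}

The network can learn about the position $X$ and about the disagreement noise $\tilde w$. The next two lemmas treat these in turn. Both assume $\iota<\infty$.

\begin{lemma}\label{lem:pos}
For $k\ge0$ and $n\ge1/(\mu\eta)$, we have $\MI\big((X_t)_{t\ge t_k};W^{<k+n}\big)\lesssim n\iota$. There are also numbers $\mathcal J_j\ge0$, with $\sum_{j=k+1}^{k+n}\mathcal J_j\lesssim n\iota$ for all such $k,n$, that satisfy the following. If $j\ge1$, $s\in[0,3\tau\eta]$ is a function of $W^{<j}$, and $G\sim\gamma_1$ is independent of $(X,W^{<j})$, then
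\[
\Wt\big(\Law(X_{t_j}+\sqrt s\,G),\pi\big)\lesssim\tau\sqrt{N\eta\mathcal J_j}+\tau\eta\sqrt{NLd}.
\]
\end{lemma}

\begin{lemma}\label{lem:decouple}
Fix $K$. One can construct i.i.d.\ copies $\hat w^{(1)},\dots,\hat w^{(K)}$ of $\tilde w^{(1)}$, independent of $(X,W^{<K})$, such that the solution $\hat Z$ of \eqref{eq:Z} with the same matrices and with noise $\hat w$ satisfies
\[
\av{Z^{(K)}-\hat Z^{(K)}}^2+\mu\eta\sum_{k<K}\theta^{K-1-k}\av{Z^{(k)}-\hat Z^{(k)}}^2\lesssim\frac{\tau^2\eta\iota}N .
\]
\end{lemma}

Given $(X,W^{<K})$, the vector $\hat Z_i^{(k)}$ has law $\gamma_{s_{ik}}$, where
\begin{equation}\label{eq:s}
s_{ik}=2\eta\sum_{j=1}^k\|\text{row $i$ of }(\Phi_{k,j}-J)\|^2\le2\eta\sum_j\chi_j^2\le3\tau\eta .
\end{equation}

\subsubsection{$L_2$ distance between $\bar x^{(k)}$ and the diffusion}

Let $e_k=\bar x^{(k)}-X_{t_k}$, and let $Y^{(k)}\in\R^{Nd}$ be any random sequence. By \eqref{eq:avg}, the recursion of Lemma~\ref{lem:pert}(b) holds with $p_i^{(k)}=X_{t_k}+Y_i^{(k)}$, with $D=R+Z-Y$, and with forcing $\zeta_k+m_k$, where
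\begin{equation}\label{eq:m}
m_k=\sum_i\int_{t_k}^{t_{k+1}}\big[\nabla f_i(X_t)-\nabla f_i(X_{t_k}+Y_i^{(k)})\big]dt .
\end{equation}
We have $\Lt{e_0}\le r_0+\sqrt{d/\mu}$, and $\Lt{\mathcal S_k[\zeta]}\lesssim\sigma^2\eta/\sqrt{\mu N}$ by orthogonality. Lemma~\ref{lem:cons} now yields
\begin{equation}\label{eq:master}
\Lt{e_K}\lesssim E_1(K)+E_2+\sqrt\kappa\max_{k\le K}\Lt{\mathcal S_k[m]}
+\Big(\eta L\sum_{k<K}\theta^{K-1-k}\av{Z^{(k)}-Y^{(k)}}^2\Big)^{1/2}.
\end{equation}
We will make three choices of $Y$. The next lemma serves the first two, and the one after it serves the third.

\begin{lemma}\label{lem:res}
Let $s_{ik}\in[0,3\tau\eta]$ be functions of $W^{<k}$. Set $G_k=\sum_i\nabla f_i*\gamma_{s_{ik}}$ and $\rho_k=\int_{t_k}^{t_{k+1}}\nabla f(X_t)\,dt-hG_k(X_{t_k})$. Then
\[
\sup_k\Lt{\mathcal S_k[\rho]}\lesssim\kappa\tau\eta\sqrt{NLd}+\kappa\tau\sqrt{N\eta\iota}.
\]
The last term can be dropped if the $s_{ik}$ are deterministic.
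\end{lemma}

\begin{lemma}\label{lem:mean}
For integers $b\ge1$ and $k\ge b\tau$,
\[
\av{\E[Z^{(k)}\mid\F_{k-b\tau}]}\lesssim\sqrt{\tau\eta}\,\big(\sqrt\Xi+2^{-b}\sqrt d\big).
\]
\end{lemma}

\subsubsection{Completing the proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Since $X_{t_K}\sim\pi$, it suffices to bound $\Lt{e_K}$. First take $Y=0$. Then $m_k=\rho_k$ with $s_{ik}=0$. By \eqref{eq:master} and Lemmas~\ref{lem:cons} and~\ref{lem:res},
\begin{equation}\label{eq:branch1}
\Lt{e_K}\lesssim E_1(K)+E_2+\sqrt{\kappa\tau\eta d}.
\end{equation}

Now let $\iota<\infty$ and take $Y=\hat Z$. With $s_{ik}$ from \eqref{eq:s}, we have $m_k=\rho_k+\varphi_k$, where
\[
\varphi_k=hG_k(X_{t_k})-h\sum_i\nabla f_i(X_{t_k}+\hat Z_i^{(k)}).
\]
Condition on $(X,W^{<K})$. Then $\mathcal S_k[\varphi]$ is a centered function of the Gaussian vector $\hat w$. By Young's convolution inequality, the linear map $\hat w\mapsto(\hat Z^{(j)})_{j\le K}$ has norm at most $2\tau\sqrt{2\eta}$. By Cauchy--Schwarz, $\mathcal S_k[\varphi]$ is therefore Lipschitz in $\hat w$ with constant
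\[
hL\sqrt N\,\Big(\sum_j\theta^{2j}\Big)^{1/2}\,2\tau\sqrt{2\eta}\lesssim\frac{\tau\eta L}{\sqrt{\mu N}}.
\]
The Gaussian Poincar\'e inequality, applied to each coordinate, gives $\sqrt\kappa\,\Lt{\mathcal S_k[\varphi]}\lesssim\kappa\tau\eta\sqrt{Ld/N}\le E_2$. Inserting Lemmas~\ref{lem:decouple} and~\ref{lem:res} into \eqref{eq:master}, we obtain
\begin{equation}\label{eq:branch2}
\Lt{e_K}\lesssim E_1(K)+E_2+\kappa^{3/2}\tau\sqrt{N\eta\iota}.
\end{equation}
The theorem follows from \eqref{eq:branch1} and \eqref{eq:branch2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agents}]
We have $\mathcal E_K\le\Lt{e_K}+\av{\tilde x^{(K)}}$. With \eqref{eq:branch1} and Lemma~\ref{lem:cons}, this gives the bound containing $\sqrt{\kappa\tau\eta d}$. For $\iota<\infty$, write
\[
x_i^{(K)}=(X_{t_K}+\hat Z_i^{(K)})+e_K+R_i^{(K)}+(Z_i^{(K)}-\hat Z_i^{(K)}).
\]
Apply Lemma~\ref{lem:pos} to the first term, and \eqref{eq:branch2} and Lemmas~\ref{lem:cons} and~\ref{lem:decouple} to the others. The result is
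\[
\mathcal E_K\lesssim E_1(K)+E_2+\kappa^{3/2}\tau\sqrt{N\eta\iota}+\tau\sqrt{N\eta\mathcal J_K}.
\]
Average over $K=k+1,\dots,k+n$ and use Jensen's inequality. If $\iota=0$, every $\mathcal J_K$ vanishes and no averaging is needed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix $b$ and put $T=b\tau$. In this proof, $\mathcal O(\cdot)$ and $o(\cdot)$ may depend on $b$, but are uniform in $k$, $\iota$, the network and the gradient noise. Take $Y^{(k)}=Z^{(k)}-\E[Z^{(k)}\mid\F_{k-T}]$ for $k\ge T$, and $Y^{(k)}=0$ otherwise. We claim that
\begin{equation}\label{eq:claim}
\sup_k\Lt{\mathcal S_k[m]}=o(\sqrt\eta).
\end{equation}
Given the claim, \eqref{eq:master} and Lemma~\ref{lem:mean} yield $\mathfrak b_f\le C\sqrt{\kappa\tau\eta}\,(\sqrt\Xi+2^{-b}\sqrt d)+o(\sqrt\eta)$. Since $b$ is arbitrary, the theorem follows.

The terms with $k<T$ contribute $\mathcal O(\eta^{3/2})$ to \eqref{eq:claim}. For the others we linearize. By Rademacher's theorem, the Hessians $H_i(x)$ of the $f_i$ exist for $\pi$-almost every $x$. At such points,
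\[
\omega(x,r):=\max_i\sup_{0<\|z\|\le r}\frac{\|\nabla f_i(x+z)-\nabla f_i(x)-H_i(x)z\|}{\|z\|}
\]
is at most $2L$ and tends to zero as $r\to0$. Let $x=X_{t_{k-T}}$ and $r=\sup_{t_{k-T}\le t\le t_{k+1}}\|X_t-x\|+\|Y^{(k)}\|$. Stationarity of $X$ and the bound $\|Z^{(k)}\|\le\sqrt{2\eta}\sum_{j=1}^k\chi_{k-j}\|w^{(j)}\|$ give $\E r^4=\mathcal O(\eta^2)$. Since $x\sim\pi$,
\[
\E\,\omega(x,r)^4\le\int\omega(\cdot,\eta^{1/4})^4\,d\pi+(2L)^4\,\mathbb P(r>\eta^{1/4})=o(1).
\]
Linearizing both gradients in \eqref{eq:m} at $x$ costs at most $2\eta r\,\omega(x,r)$, which is $o(\eta^{3/2})$ in $L_2$ by Cauchy--Schwarz. Dropping the drift from $X_t-X_{t_k}$ costs $\mathcal O(\eta^2)$. As $\sum_j\theta^j=4/(\mu\eta)$, these errors contribute $o(\sqrt\eta)$ to \eqref{eq:claim}. What remains of $m_k$ is
\[
m_k'=\sum_iH_i(x)\int_{t_k}^{t_{k+1}}\big[\sqrt2(\mathsf B_t-\mathsf B_{t_k})-Y_i^{(k)}\big]dt .
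\]
This vector is $\F_{k+1}$-measurable, has $L_2$ norm $\mathcal O(\eta^{3/2})$, and is centered given $\F_{k-T}$. Terms more than $T$ steps apart are therefore orthogonal, and their total contribution is $\mathcal O(\eta)$.
\end{proof}

\subsubsection{Proof of the lower bound}

The network will sort the fluctuations of some agents, called donors, and pass each one to a receiver whose curvature turns it into a force in one fixed direction.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Potentials.} Let $n=\min\{d-1,\lfloor\log_2N\rfloor-1\}\ge1$ and $M=2^n$. Form $\lfloor N/(2M)\rfloor$ disjoint groups, each with $M$ receivers and $M$ donors. The number $N_r$ of receivers lies in $[N/4,N/2]$. Label the receivers of each group by the elements of $\{\pm1\}^n$. For a label $s$, let $v_s=(s/\sqrt n,0)\in\R^d$, and write $v_i=v_s$ if receiver $i$ has label $s$. Let $\mathbf e$ be the $(n+1)$-th coordinate vector. Set
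\[
u_i=v_i+\kappa^{-1/2}\mathbf e,\qquad\beta=\frac{L-\mu}{1+1/\kappa}.
\]
Take $f_i(x)=\frac\mu2\|x\|^2+\frac\beta2\ip{u_i}x^2$ for receivers, and $f_i(x)=\frac\mu2\|x\|^2$ for all other agents. Assumption~\ref{as:f} holds, and $\pi$ is centered.

\emph{Network.} Let $p=\lfloor\tau/2\rfloor$ and $\vartheta=\min\{1,\sqrt{\tau\iota/(Nn)}\}$, so that $n\vartheta^2\gtrsim\Xi$. Use $W^{(k)}=(I_N+J)/2$ when $k\equiv0\pmod\tau$, and $W^{(k)}=I_N$ when $k\not\equiv0,p$. At a time $k\equiv p$, the network looks at the recent noise $U_j=\sqrt{2\eta}\sum_{l=k-p+1}^kw_j^{(l)}$ of each donor $j$. It then assigns labels within each group in $n$ rounds.

In round $\ell$, the $2^{n-\ell+1}$ donors that share their first $\ell-1$ signs are paired in order of their indices. In each pair, one donor gets the sign $+1$ and the other gets $-1$. Using a fresh coin, the network gives $+1$ to the donor with the larger $\ell$-th coordinate of $U_j$ with probability $(1+\vartheta)/2$. After $n$ rounds, the donors of a group have distinct labels $s(j)$. The matrix $W^{(k)}$ averages each donor with the receiver in its group that has the same label.

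Any $\tau$ consecutive matrices include $(I_N+J)/2$, which gives the required contraction. They also include exactly one random matrix. It is determined by $nN_r/2$ binary outcomes, each of which has conditional relative entropy at most $\vartheta^2$ with respect to a fair coin. Hence $\iota_k\le nN_r\vartheta^2/2\le\tau\iota$ at that step, and Assumption~\ref{as:net} holds.

\emph{Mean disagreement.} Let $b_k=\sum_{i\text{ receiver}}\E\ip{v_i}{Z_i^{(k)}}$. The matrix $I_N$ preserves $b_k$, and $(I_N+J)/2$ halves it. At a time $k\equiv p$,
\[
b_{k+1}=\frac{b_k+\Gamma}2,\qquad\Gamma=\sum_{j\text{ donor}}\E\ip{v_{s(j)}}{Z_j^{(k)}},\qquad Z_j^{(k)}=\tfrac12Z_j^{(k-p)}+U_j-\bar U,
\]
where $\bar U$ is the average of the recent noise over all agents. Each label is centered and independent of $Z^{(k-p)}$, and $\sum_jv_{s(j)}=0$. So only $U_j$ contributes to $\Gamma$. The pairing in round $\ell$ is independent of the $\ell$-th coordinates, so each pair in each round contributes $\vartheta n^{-1/2}\,\E|\mathcal N(0,4p\eta)|$. Thus $\Gamma\asymp N\vartheta\sqrt{n\tau\eta}$. It follows that $b_k\ge0$ for all $k$, and that $b_k\ge\Gamma/2$ during at least half of every period.

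\emph{Mean of the average.} The network is independent of the noise in direction $\mathbf e$, so $\E\ip{\mathbf e}{Z_i^{(k)}}=0$. Let $a_k=-\E\ip{\mathbf e}{\bar x^{(k)}}$. Using $\sum_iv_i=0$ and $\sum_i\tilde x_i^{(k)}=0$ in \eqref{eq:avg}, we get
\[
a_{k+1}=(1-\mu'\eta)a_k+\frac{\eta\beta}{\sqrt\kappa}\Big(\frac{b_k}N+\delta_k\Big),\qquad|\delta_k|\le\sqrt2\,\av{R^{(k)}}.
\]
Here $\mu'=\mu+\beta N_r/(\kappa N)\in[\mu,2\mu]$ and $\beta/\sqrt\kappa\in[\mu\sqrt\kappa/3,\mu\sqrt\kappa]$. Since $\mu'\eta\tau\le2c_0$, summing the recursion over periods and applying Lemma~\ref{lem:cons} gives
\[
\liminf_ka_k\ge c\sqrt\kappa\,\Gamma/N-C\kappa\tau^2\sqrt{Ld}\,\eta,\qquad\text{and}\qquad\sqrt\kappa\,\Gamma/N\gtrsim\sqrt{\kappa\tau\,\Xi\,\eta}.
\]
The Wasserstein distance dominates the distance between means. Therefore $\Wt(\Law(\bar x^{(k)}),\pi)\ge a_k$. Likewise, $\mathcal E_k\ge N^{-1}\sum_i\|\E x_i^{(k)}\|\ge a_k$.
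\end{proof}

\section{A Two-Agent Example}

The effect does not require a network that reads the noise. Take $N=2$, $d=1$, $f_1(x)=x^2/2$ and $f_2(x)=3x^2/2$, with exact gradients. Let $u_k=x_1^{(k)}-x_2^{(k)}$. The agents use $(I_2+J)/2$ when $u_k>0$, and $J$ otherwise. Their link is always present, $\tau=1$, and $\iota_k\le\log2$. The updates give
\begin{align*}
u_{k+1}&=\tfrac12\max\{u_k,0\}+\sqrt{2\eta}\,(w_1^{(k+1)}-w_2^{(k+1)})-\eta\,(y_1^{(k)}-y_2^{(k)}),\\
\E\bar x^{(k+1)}&=(1-2\eta)\,\E\bar x^{(k)}+\tfrac\eta2\,\E u_k .
\end{align*}
By Lemma~\ref{lem:cons}, the term containing $y$ is $\mathcal O(\eta)$ in $L_2$. The first equation gives $\E\max\{u_k,0\}\ge c\sqrt\eta-\mathcal O(\eta)$ for $k\ge1$, and then $\E u_k\ge c\sqrt\eta/2-\mathcal O(\eta)$ for $k\ge2$. The second gives $\liminf_k\E\bar x^{(k)}\ge c\sqrt\eta/8-\mathcal O(\eta)$, although $\pi=\mathcal N(0,1/4)$ is centered. By Theorem~\ref{thm:avg}, every schedule of the same two matrices that is fixed in advance has bias $\mathcal O(\eta)$.

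\section{Conclusion}

Connectivity alone does not determine the order of the bias of DIGing-SGLD. The bias is of first order when the network ignores the run, and feedback at rate $\iota$ can add a term of order $\sqrt{\eta\min\{\iota,1\}}$. For the network average, we determined the worst-case coefficient of this term in the small-stepsize limit, up to universal constants. Two refinements remain open. We do not know the optimal powers of $\kappa$, $\tau$ and $N$ in the finite-time bounds. We also do not know whether the time average in Theorem~\ref{thm:agents} can be removed for small positive $\iota$.

\appendix

\section{Proofs of Technical Lemmas}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:pert}}

(a) Let $q_i=\nabla f_i(p_i+u+\delta_i)-\nabla f_i(p_i)$. Strong convexity and co-coercivity give $\ip{q_i}{u+\delta_i}\ge\frac\mu2\|u+\delta_i\|^2+\frac1{2L}\|q_i\|^2$. We also have $\|u+\delta_i\|^2\ge\frac12\|u\|^2-\|\delta_i\|^2$ and $\ip{q_i}{\delta_i}\le\frac1{4L}\|q_i\|^2+L\|\delta_i\|^2$. Hence
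\[
\ip{q_i}u\ge\frac\mu4\|u\|^2+\frac1{4L}\|q_i\|^2-\frac{3L}2\|\delta_i\|^2 .
\]
Expand the square, and use $\|h\sum_iq_i\|^2\le\eta h\sum_i\|q_i\|^2$ and $\eta\le1/(2L)$.

(b) Write $S_k=\mathcal S_k[m]$, $u_k=e_k-S_k$ and $a=1-\theta$. Since $S_{k+1}=\theta S_k+m_k$, we have $u_{k+1}=v_k+aS_k$, where $v_k$ is the vector in (a) with $u=u_k$ and $\delta_i=S_k+D_i^{(k)}$. Now $\|v_k+aS_k\|^2\le(1+a)(\|v_k\|^2+a\|S_k\|^2)$ and $(1+a)(1-2a)\le\theta$. Therefore
\[
\|u_{k+1}\|^2\le\theta\|u_k\|^2+C\eta L\big(\|S_k\|^2+\|D^{(k)}\|^2/N\big).
\]
Take expectations and iterate, noting that $\eta L\sum_j\theta^j=4\kappa$.\qed

\subsection{Proof of Lemma~\ref{lem:cons}}

For $j\le k\le j+\tau$, write $Z^{(k)}=\Phi_{k,j}Z^{(j)}+U_{j,k}$, where $U_{j,\cdot}$ solves \eqref{eq:Z} from $U_{j,j}=0$. Each noise vector is independent of the past and of the current matrix, and $\|W^{(l)}\|\le1$. Each step therefore increases $\av{U_{j,\cdot}}^2$ by at most $2\eta d$. Thus $\av{Z^{(k)}}\le\sqrt{2\tau\eta d}$ for $k\le\tau$, and $\av{Z^{(j+\tau)}}\le\frac12\av{Z^{(j)}}+\sqrt{2\tau\eta d}$. The bound on $Z$ follows.

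Let $r_\infty=\sqrt{d/\mu}+\sigma/\sqrt{\mu L}$ and $a_k=\sqrt\kappa\lambda^kr_0+r_\infty$. Then $a_j\le\lambda^{j-k}a_k$ for $j\le k$. Fix $K$, and let $Q=1+\max_{k\le K}\av{x^{(k)}-\mathbf x_*}/a_k$, which is finite. For $k\le K$, the vector $p^{(k)}=g^{(k)}-\nabla F(\mathbf x_*)$ satisfies $\av{p^{(k)}}\le LQa_k$. The vector $s^{(k)}=y^{(k)}-p^{(k)}$ has average zero, and
\begin{align*}
s^{(k+1)}&=W^{(k)}s^{(k)}+(W^{(k)}-I_N)p^{(k)},&s^{(0)}&=\nabla F(\mathbf x_*),\\
R^{(k+1)}&=W^{(k)}R^{(k)}-\eta\tilde y^{(k)},&R^{(0)}&=\tilde x^{(0)}.
\end{align*}
Unrolling these recursions pathwise and using \eqref{eq:kernels} gives
\begin{equation}\label{eq:yR}
\av{y^{(k)}}\lesssim\tau LQa_k,\qquad\av{R^{(k)}}\lesssim\lambda^kr_0+\eta\tau^2LQa_k .
\end{equation}
Next apply Lemma~\ref{lem:pert}(a) to \eqref{eq:avg}, with $p_i=x_*$ and $\delta_i=\tilde x_i^{(k)}$. The noise is conditionally centered, so
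\[
\Lt{\bar x^{(k+1)}-x_*}^2\le\theta\Lt{\bar x^{(k)}-x_*}^2+3\eta L\av{\tilde x^{(k)}}^2+2\eta d+\eta^2\sigma^2 .
\]
By \eqref{eq:step}, $\kappa\tau\eta d\le d/\mu$ and $\eta\sigma^2/\mu\le\sigma^2/(\mu L)$. Iterating gives $\Lt{\bar x^{(k)}-x_*}\lesssim(1+\sqrt\kappa\,\eta\tau^2LQ)a_k$. The same bound holds for $\av{\tilde x^{(k)}}$. Hence $Q\le C+Cc_0Q$, and $Q\le2C$ when $c_0$ is small. Substitute this into \eqref{eq:yR}, using $Lr_\infty=\sqrt\kappa(\sqrt{Ld}+\sigma)$.\qed

\subsection{Proof of Lemma~\ref{lem:couple}}

Take $X_0$, and a uniform variable and a Brownian bridge for each iteration, all independent of each other and of the run. Let $\F_k$ be generated by $\mathcal H_k$, $X_0$ and the auxiliary variables of iterations $j<k$.

In iteration $k$, put $G=\sqrt N\bar w^{(k+1)}\sim\gamma_1$ and $V=-\eta\bar\xi^{(k+1)}/\sqrt{2h}$. Condition on $(\mathcal H_k,W^{(k)})$. Independence across agents gives $\E\|\bar\xi^{(k+1)}\|^4\le3\sigma^4/N^2$, so $\E\|V\|^4\le\eta^2\sigma^4$. Use the uniform variable to couple $G+V$ optimally with some $G'\sim\gamma_1$. Lemma~\ref{lem:gauss}(b) gives $\Lt{G+V-G'}\le\eta\sigma^2$. Define $\mathsf B_{t_{k+1}}-\mathsf B_{t_k}=\sqrt h\,G'$, and interpolate with the bridge. Then $\zeta_k=\sqrt{2h}(G+V-G')$, which proves (b).

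The conditional law of $G'$ given $(\F_k,W^{(k)})$ is $\gamma_1$. The vector $\tilde w^{(k+1)}$ is independent of $\F_k$, $W^{(k)}$, $\xi^{(k+1)}$, $\bar w^{(k+1)}$ and the new auxiliary variables, taken jointly. This proves (a).

By (a), the pair $(X,\tilde w)$ is a function of $\F_k$ and of increments that are independent of $(\F_k,W^{(k)})$. The information in (c) is thus at most $\MI(W^{(k)};\F_k\mid W^{<k})$. This equals $\iota_k$, because the added variables are independent of the run.\qed

\subsection{Proof of Lemma~\ref{lem:pos}}

Let $P_k=\MI(X_{t_k};W^{<k})$ and $P_k^+=\MI(X_{t_k};W^{<k+1})$. The chain rule and Lemma~\ref{lem:couple}(c) give $P_k^+\le P_k+\iota_k$. By Lemma~\ref{lem:couple}(a), the law of $X_t$ given $W^{<k+1}$ follows the Langevin semigroup on $[t_k,t_{k+1}]$. Its expected relative entropy with respect to $\pi$ is $P_k^+$ at time $t_k$ and $P_{k+1}$ at time $t_{k+1}$. Lemma~\ref{lem:flow} gives $P_{k+1}\le e^{-2\mu\eta}P_k^+\le\theta(P_k+\iota_k)$. Since $P_0=0$, \eqref{eq:kernels} yields $P_k\lesssim\iota/(\mu\eta)$. The Markov property and the chain rule then give
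\[
\MI\big((X_t)_{t\ge t_k};W^{<k+n}\big)\le P_k+\sum_{j=k}^{k+n-1}\iota_j\lesssim n\iota .
\]

Put $\mathcal J_j=P_{j-1}^+-P_j\ge0$. By telescoping, $\sum_{j=k+1}^{k+n}\mathcal J_j$ obeys the same bound. Let $q$ be the law of $X_{t_j}$ given $W^{<j}$. Lemma~\ref{lem:flow} gives $h\,\E\,\FI(q|\pi)\le\mathcal J_j$. Hence
\[
\E\int\|\nabla\log q\|^2dq\le2\,\E\,\FI(q|\pi)+2\int\|\nabla f\|^2d\pi\le\frac{2\mathcal J_j}h+2NLd .
\]
By convexity of $\Wt^2$, the squared distance in the lemma is at most $\E\,\Wt^2(q*\gamma_s,q)$. The last inequality of Lemma~\ref{lem:flow} completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:decouple}}

We couple backward in time, so that the cost of recent steps involves only recent information. Let $\gamma$ be the law of $\tilde w^{(1)}$, a standard Gaussian on the subspace $\{\bar z=0\}$. For $k=K,\dots,1$, let $\nu_k$ be the conditional law of $\tilde w^{(k)}$ given $\mathcal C_k=(X,W^{<K},\tilde w^{(k+1)},\dots,\tilde w^{(K)})$. Use a fresh uniform variable to draw $\hat w^{(k)}$ so that, given $\mathcal C_k$, the pair $(\tilde w^{(k)},\hat w^{(k)})$ couples $\nu_k$ and $\gamma$ optimally. Then $\hat w^{(k)}$ has law $\gamma$ given $\mathcal C_k$ and the vectors $\hat w^{(j)}$, $j>k$. This gives the required independence.

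Let $c_k=\E\|\tilde w^{(k)}-\hat w^{(k)}\|^2$, and write $\tilde w^{>j}=(\tilde w^{(j+1)},\dots,\tilde w^{(K)})$. This block is independent of $(X,W^{<j})$. Talagrand's inequality, the chain rule and Lemma~\ref{lem:couple}(c) give
\[
\frac12\sum_{k=j+1}^Kc_k\le\MI(\tilde w^{>j};X,W^{<K})=\sum_{k=j}^{K-1}\MI(\tilde w^{>j};W^{(k)}\mid X,W^{<k})\le\sum_{k=j+1}^K\iota_{k-1}.
\]
Summation by parts shows that $\sum_k\alpha_kc_k\le2\sum_k\alpha_k\iota_{k-1}$ for all nonnegative nondecreasing weights $\alpha_k$. By \eqref{eq:kernels},
\[
\sum_k\chi_{K-k}c_k\lesssim\tau\iota,\qquad\sum_k\theta^{K-k}c_k\lesssim\frac\iota{\mu\eta}.
\]
Finally, Cauchy--Schwarz gives $\E\|Z^{(j)}-\hat Z^{(j)}\|^2\le4\tau\eta\sum_{k\le j}\chi_{j-k}c_k$. For $j=K$, use the first of the two estimates. For the weighted sum over $j$, use $\sum_{j\ge k}\theta^{K-j}\chi_{j-k}\lesssim\tau\theta^{K-k}$ and the second.\qed

\subsection{Proof of Lemma~\ref{lem:res}}

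We may assume that the $s_{ik}$ are bounded away from zero, by replacing them with $\max\{s_{ik},\varepsilon\}$ and letting $\varepsilon\to0$. Let $\mathcal L=\Delta-\nabla f\cdot\nabla$ act on each coordinate. For $t\in[t_k,t_{k+1})$, define the $C^2$ vector fields
\[
V_k=\frac12\sum_i\int_0^{s_{ik}}\nabla f_i*\gamma_s\,ds,\qquad U_t=(t_{k+1}-t)G_k-V_k .
\]
The Jacobians satisfy $\|\nabla G_k\|\le NL$ and $\|\nabla V_k\|,\|\nabla U_t\|\le\Lambda:=2NL\tau\eta$. The heat equation gives $G_k-\nabla f=\Delta V_k=\mathcal LV_k+(\nabla V_k)\nabla f$. Since $G_k$ is $\F_k$-measurable, It\^o's formula for $(t_{k+1}-t)G_k(X_t)$ yields
\begin{equation}\label{eq:ito}
\rho_k=\int\mathcal LU_t(X_t)\,dt-\int(\nabla V_k\nabla f)(X_t)\,dt+\sqrt2\int(t_{k+1}-t)\nabla G_k(X_t)\,d\mathsf B_t,
\end{equation}
where the integrals are over $[t_k,t_{k+1}]$.

The second term has $L_2$ norm at most $h\Lambda\sqrt{NLd}$, so it contributes $\lesssim\kappa\tau\eta\sqrt{NLd}$ to $\mathcal S_k[\rho]$. The third terms are martingale differences with second moment at most $h^3N^2L^2d$. They contribute $\lesssim\eta\sqrt{\kappa Ld/N}$.

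For the first term, let $n=\lceil1/(\mu\eta)\rceil$. Split the sum into windows of at most $n$ steps, counting backward. Since $\sum_\ell\theta^{\ell n}\lesssim1$, it suffices to bound
\[
A=\sum_{k=j}^{j+n-1}c_k\int_{t_k}^{t_{k+1}}\mathcal LU_t(X_t)\,dt
\]
for deterministic $c_k\in[0,1]$. This vector is a function of $(X_t)_{t\ge t_j}$ and $W^{<j+n}$. Let $\E'$ denote expectation under the product of their marginal laws. Under $\E'$ we may fix the network, and $X$ remains a stationary reversible diffusion.

Fix $u\in\R^d$. On each step, apply It\^o's formula to $c_k\ip u{U_t(X_t)}$, once forward and once backward in time, and add the two identities. The boundary terms and time derivatives cancel. This leaves $\ip uA=-(M+M')/2$, where $M$ and $M'$ are terminal values of a forward and a backward continuous martingale. Each has quadratic variation at most $v\|u\|^2$, with
\[
v=2\Lambda^2nh\lesssim\kappa NL\tau^2\eta^2 .
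\]
By Cauchy--Schwarz, $\E'e^{\ip uA}\le e^{v\|u\|^2/2}$. Integrating over $u\sim\gamma_{1/(2v)}$ gives $\E'e^{\|A\|^2/(4v)}\le2^{d/2}$. Lemmas~\ref{lem:dv} and~\ref{lem:pos} now give, under the true law,
\[
\E\|A\|^2\le4v\Big(d+\MI\big((X_t)_{t\ge t_j};W^{<j+n}\big)\Big)\lesssim\kappa NLd\,\tau^2\eta^2+\kappa^2N\tau^2\eta\iota .
\]
If the $s_{ik}$ are deterministic, $A$ depends only on $X$, and no change of measure is needed.\qed

\subsection{Proof of Lemma~\ref{lem:mean}}

If $\Xi=d$, the claim follows from Lemma~\ref{lem:cons}. For the other two cases, use the notation $U_{j,k}$ from the proof of that lemma, put $j_\ell=k-(\ell+1)\tau$, and write
\[
Z^{(k)}=\Phi_{k,k-b\tau}Z^{(k-b\tau)}+\sum_{\ell=0}^{b-1}V_\ell,\qquad V_\ell=\Phi_{k,j_\ell+\tau}\,U_{j_\ell,j_\ell+\tau}.
\]
The first term has $\av{\cdot}$ norm at most $2^{-b}\sqrt{8\tau\eta d}$. By the tower property, it suffices to prove
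\begin{equation}\label{eq:block}
\av{\E[V_\ell\mid\F_{j_\ell}]}^2\lesssim2^{-\ell}(\ell+1)\,\tau\eta\min\{\tau\iota/N,\ \log N\}.
\end{equation}
Fix $\ell$, write $j=j_\ell$ and $U=U_{j,j+\tau}$, and let $\E_j$ be expectation given $\F_j$. Let $a$ be an $\F_j$-measurable unit vector with $\bar a=0$ and $\ip a{\E_jV_\ell}=\|\E_jV_\ell\|$.

\emph{The information bound.} The vector $V_\ell$ is a function of the noise $\tilde w^{(j+1)},\dots,\tilde w^{(j+\tau)}$ and the matrices $W^{(j)},\dots,W^{(k-1)}$. Let $\mathcal K$ be the mutual information of these two blocks under the conditional law given $\F_j$. The chain rule and Lemma~\ref{lem:couple}(c) give $\E\mathcal K\le(\ell+1)\tau\iota$. Under the product of the conditional marginals, and given the matrices, $\ip a{V_\ell}$ is a centered Gaussian with variance at most $v=2\tau\eta4^{-\ell}$. Lemma~\ref{lem:dv} gives $t\,\E_j\ip a{V_\ell}\le\mathcal K+vt^2/2$ for all $t>0$. Hence $\|\E_jV_\ell\|^2\le2v\mathcal K$, which proves the first bound in \eqref{eq:block}.

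\emph{The logarithmic bound.} For $u\in\R^{Nd}$, let $\Psi(z)=\sum_\Pi e^{\ip{\Pi u}z}$, where the sum is over all $N\times N$ permutation matrices. This function is convex and invariant under permutations of the agents. By Birkhoff's theorem, a doubly stochastic matrix $W$ is a convex combination of permutation matrices, so $\Psi(Wz)\le\Psi(z)$. Each noise step multiplies the expectation of $\Psi$ by at most $e^{\eta\|u\|^2}$. Consequently $\E_je^{\ip uU}\le N!\,e^{\tau\eta\|u\|^2}$. Chernoff's inequality and a union bound show that every finite $\F_j$-measurable set $\mathcal A$ of unit vectors satisfies
\begin{equation}\label{eq:max}
\E_j\max_{u\in\mathcal A}\ip uU_+^2\le4\tau\eta\big(1+\log(|\mathcal A|\,N!)\big).
\end{equation}

The later matrices can take infinitely many values, so we sparsify them. Write $\Phi_{k,j+\tau}=Q_\ell\cdots Q_1$, where each $Q_r$ is a product of $\tau$ consecutive matrices. Given the entire run, let $\hat Q_r$ be the average of four independent random permutation matrices with mean $Q_r$, drawn independently for different $r$. If $\bar z=0$, the expectation of $\|\hat Q_r^\top z\|^2$ over this draw is at most
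\[
\|Q_r^\top z\|^2+\tfrac14\|z\|^2\le\tfrac12\|z\|^2 .
\]
Given the run, the vector $\hat a=\hat Q_1^\top\cdots\hat Q_\ell^\top a$ therefore has mean $\Phi_{k,j+\tau}^\top a$ and second moment at most $2^{-\ell}$. It lies in a set of at most $(N!)^{4\ell}$ vectors that depends only on $a$. Let $\mathcal A$ consist of the nonzero vectors in this set, normalized to unit length. By Cauchy--Schwarz and \eqref{eq:max},
\[
\|\E_jV_\ell\|^2=\big(\E_j\ip{\hat a}U\big)^2\le2^{-\ell}\cdot4\tau\eta\big(1+(4\ell+1)\log N!\big).
\]
Since $\log N!\le N\log N$, this proves the second bound in \eqref{eq:block}.\qed

\section{Additional Technical Lemmas}\label{app:B}

We use the following known results. Optimal couplings can be selected measurably \cite[Corollary~5.22]{villani}.

\begin{lemma}[Donsker--Varadhan inequality]\label{lem:dv}
For probability measures $P,Q$ and a function $g$ that is nonnegative or $P$-integrable, $\E_Pg\le\KL(P|Q)+\log\E_Qe^g$.
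\end{lemma}

\begin{lemma}[Gaussian inequalities]\label{lem:gauss}
Let $G$ be a standard Gaussian vector with law $\gamma$.

(a) Every real $1$-Lipschitz function of $G$ has variance at most one \cite{bgl}, and $\Wt^2(\nu,\gamma)\le2\,\KL(\nu|\gamma)$ for every law $\nu$ \cite{talagrand}.

(b) If $V$ is centered and independent of $G$, then $\Wt^2(\Law(G+V),\gamma)\le\frac14\E\|V\|^4$. This is \cite[Theorem~G.3]{paulinA}, in the form used in the proof of \cite[Theorem~1]{paulinB}.
\end{lemma}

\begin{lemma}[Diffusion estimates; see \cite{bgl,villani}]\label{lem:flow}
Under Assumption~\ref{as:f}, $\int\|\nabla f\|^2d\pi\le NLd$ and $\int\|x-x_*\|^2d\pi\le d/(N\mu)$. Let $\FI(q|\pi)=\int\|\nabla\log(q/\pi)\|^2dq$. If $q_t$ evolves under the Langevin semigroup and $\KL(q_0|\pi)<\infty$, then
\[
\KL(q_t|\pi)\le e^{-2N\mu t}\,\KL(q_0|\pi),\qquad t\,\FI(q_t|\pi)\le\KL(q_0|\pi)-\KL(q_t|\pi).
\]
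For every density $q$, $\Wt^2(q*\gamma_s,q)\le\frac{s^2}4\int\|\nabla\log q\|^2dq$.
\end{lemma}

The Fisher information bound holds because $\FI(q_t|\pi)$ is the rate of entropy dissipation and is nonincreasing. The last bound holds because the heat flow has velocity $-\frac12\nabla\log(q*\gamma_s)$, whose $L_2$ norm is nonincreasing in $s$.

\end{document}
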